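\documentclass[reprint,aps,prx,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{protocol}{Protocol}
\newtheorem{remark}{Remark}
\newcommand{\Lb}{\mathcal L}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Wit}{\mathcal W}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{A Threshold Theorem for Unknown Lindbladians of Unbounded Locality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study fault-tolerant quantum computation under a Lindbladian whose terms are unknown and may act on any number of qubits. Threshold theorems require errors on many qubits to be rare. Error correction based on noise learning avoids this requirement, but has needed noiseless ancillas and ever faster control. We prove a threshold theorem that needs none of these. Suppose that each qubit is touched by at most $\Delta$ Pauli terms, of any weight and range, whose total strength is below a universal constant. Then a device with faulty gates and a fixed clock can calibrate itself and compute reliably, although errors on all of its qubits may occur in a constant fraction of the cycles. The protocol costs a factor $O(\log\Delta)$ in qubits over standard fault tolerance and uses gates of range $O(\log\Delta)$ on a line. Calibration and decoding take polynomial time for bounded $\Delta$ and quasipolynomial time for polynomial $\Delta$. We show that the gate range is optimal, and that the running time is nearly optimal if learning sparse parities with noise is hard. Finally, for bounded system--bath couplings that act during the gates, we prove that weak coupling per qubit alone permits computation with polynomial overhead.
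\end{abstract}
\maketitle

\section{Introduction}

The threshold theorem makes long quantum computations possible on imperfect hardware, provided that the noise is weak and local~\cite{ABO,KLZ,AGP}. Locality means that an error on $k$ given qubits is exponentially unlikely in $k$. Aharonov and Ben-Or already asked whether this assumption can be relaxed~\cite{ABO}, and Kalai has proposed synchronized errors on a large fraction of the qubits as a mechanism by which quantum computers would fail~\cite{Kalai}. Later theorems admit long-range two-body couplings~\cite{AKP}, many-body couplings that decay exponentially with the number of qubits involved~\cite{Preskill}, and adversarial faults on $N^{1-o(1)}$ of the $N$ qudits in each step~\cite{BGV}. In all of them, an error that strikes most of the device is excluded or too rare to matter.

Noise learning suggests a different hypothesis. A Lindbladian can be learned even when its Pauli terms have unbounded weight~\cite{Ivashkov,Romanov,ChenYu}. Romanov \emph{et al.}~\cite{Romanov} showed that a sparse one can also be suppressed: $O(\log M)$ random stabilizer checks distinguish $M$ errors of any weight, and the relevant errors can be found without estimating the whole generator. Their construction uses noiseless ancillas and noiseless Clifford circuits, applied at intervals that shrink with the target accuracy. With a noisy interface their guarantees reach an error floor, and they identify the short control intervals as an obstacle to fault-tolerant implementation. The difficulty is circular, because clean ancillas would have to be supplied by a threshold theorem, and the known ones do not cover this noise. We therefore ask: can a device learn and correct its own nonlocal noise when all of its qubits are exposed, all of its gates are faulty, and its clock is fixed?

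We show that it can. Locality may be replaced by sparsity in the threshold theorem, with a threshold that depends neither on the weight of the terms nor on their number. The protocol places each data qubit at a random position among a few spectator qubits. It compares the errors seen on the spectators with a table of past errors, and uses the closest matches to predict the error on the data. It never estimates a coefficient of the Lindbladian.

We also prove that the gate range of the protocol is optimal on a line, and we give a reduction that explains its running time. Last, we turn to the Hamiltonian noise model of Refs.~\cite{AKP,Preskill}, in which an arbitrary bath acts during the gates. There we remove the decay condition without assuming sparsity. Related work is discussed in Appendix~\ref{app:related}.

\section{Overview of Results}

The noise on the $N$ physical qubits is generated by a fixed, unknown Lindbladian
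\begin{equation}\label{eq:L}
\begin{aligned}
\Lb(\rho)={}&-i\sum_P h_P[P,\rho]\\
&+\sum_{P,Q}a_{PQ}\Bigl(P\rho Q-\tfrac12\{QP,\rho\}\Bigr),
\end{aligned}
\end{equation}
where $P,Q$ range over nonidentity Pauli strings and $a\succeq0$. We call $P$ a \emph{term} if $h_P\ne0$ or $a_{PP}\ne0$, and write $P\ni i$ if $P$ acts on qubit $i$. The \emph{degree} is the largest number of terms acting on one qubit. The \emph{local strength} is
\begin{equation}\label{eq:g}
\max_i\sum_{P\ni i}\Bigl(|h_P|+\sum_Q|a_{PQ}|\Bigr).
\end{equation}
Neither quantity restricts the weight or the shape of a term.

Time proceeds in \emph{cycles}. A cycle consists of an instantaneous control step followed by a \emph{period} in which $e^{\Lb}$ acts on all qubits. The control step contains $O(1)$ layers of single-qubit gates, preparations and measurements, and at most one layer of disjoint two-qubit gates. Each of these operations suffers a Pauli fault with probability at most $p$. Classical processing is noiseless and can be completed between periods, and we count its running time. This is the access model of Ref.~\cite{Romanov} with unit time resolution and no protected qubits. The original threshold theorem also places the noise between the layers~\cite{ABO}.

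\noindent\textbf{Threshold without locality.}
We take the ideal circuit to have nearest-neighbor gates on a line, as any circuit does after routing.

\begin{result}[Threshold for nonlocal Lindbladians]\label{res:main}
There are universal constants $g_0,p_0>0$ with the following property. For every $\Delta\ge2$ and every circuit of size $S$, one protocol reproduces the output of the circuit to error $\varepsilon$ under every Lindbladian of degree at most $\Delta$ and local strength at most $g_0$, whenever $p\le p_0$. It uses gates of range $O(\log\Delta)$. Relative to standard concatenated fault tolerance, it multiplies the number of qubits by $O(\log\Delta)$ and the depth by two. Calibration and classical processing take time
\begin{equation}
(S/\varepsilon)^{O(\log\Delta)}.
\end{equation}
\end{result}

For bounded degree, the gates are geometrically local and the time is polynomial. For the sparse Lindbladians of Ref.~\cite{Romanov}, with polynomially many terms, the quantum overhead is polylogarithmic and the time is quasipolynomial. The noise may, for example, add to ordinary depolarization $N$ unknown errors of weight $N$, with total rate $g_0/2$. A constant fraction of the cycles then corrupts nearly every qubit.

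Some sparsity is necessary, since global depolarization at rate $g_0$ has local strength at most $g_0$ and erases the device. However, if the dissipator is unital, only the dissipator has to be sparse. In particular, \emph{every} Hamiltonian of local strength at most $g_0$ is tolerated with polylogarithmic quantum overhead. The formal statements are Theorem~\ref{thm:main} and Corollary~\ref{cor:unital}.

\noindent\textbf{Optimality of the resources.}
Two lower bounds account for the dependence on $\Delta$. Both hold for perfect controls and known noise.

\begin{result}[Gate range and running time]\label{res:lower}
Fix any local strength $g\in(0,1]$.
(i) On a line, some Lindbladian of degree at most $\Delta$ destroys a stored qubit within $O(\log N)$ cycles, unless the gates have range $\Omega(\log\Delta)$.
(ii) If learning $k$-sparse parities on $\Delta$ variables with noise takes quantum time $\Delta^{\Omega(k)}$, then storing a qubit for $\Delta$ cycles takes total time $\Delta^{\Omega(\log\Delta/\log\log\Delta)}$ in the worst case.
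\end{result}

For the task in (ii), our protocol takes time $\Delta^{O(\log\Delta)}$. Proofs are given in Appendix~\ref{app:lower}.

\noindent\textbf{Bounded couplings during gates.}
Consider instead a coupling $V(t)=\sum_PP\otimes O_P(t)$ to a bath with arbitrary internal dynamics. It acts at all times, and each gate takes unit time.

\begin{result}[Weak coupling per qubit suffices]\label{res:bath}
There is a universal constant $g_1>0$ such that a circuit of size $S$ can be simulated to error $\varepsilon$ on $\poly(S/\varepsilon)$ qubits with all-to-all gates, whenever
\begin{equation}
\sum_{P\ni i}\|O_P(t)\|\le g_1\quad\text{for all }i,t.
\end{equation}
The protocol is randomized, and $V$ must not depend on its random choices. No learning is needed.
\end{result}

The protocol computes on a small random subset of the qubits and depolarizes the others at unit rate. A term of low weight rarely meets two data qubits. A term of high weight meets many depolarized qubits, whose combined decay suppresses it through the Zeno effect. Appendix~\ref{app:bath} contains the proof.

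\section{Compressibility of the Noise}

Pauli twirling turns each period into a random Pauli error $E$. We group the qubits into \emph{cells} of size $B=\nu w$, where $\nu$ is a large constant and $w=\Theta(\log\Delta)$. Fix any set $A$ of $s$ cells. The terms that act on at most $w$ qubits of $A$ typically corrupt only a small fraction of it. By double counting, there are at most $\nu\Delta s$ other terms, and their total strength is at most $\nu g_0s$. So, except with probability exponentially small in $s$, fewer than $s$ of them act. Naming them takes $O(s\log\Delta)$ bits, a small fraction of the $Bs$ qubits in $A$.

This counting treats the terms as independent events, which they are not when they are coherent and fail to commute. Lemma~\ref{lem:compress} proves the conclusion for every generator of the form~\eqref{eq:L}, using an exponential weight on the Bell basis.

\section{Learning from Spectator Qubits}

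Calibration prepares all qubits in $|0\rangle$, or all in $|+\rangle$, waits for one twirled period, and records the outcomes. During the computation, a random third of each cell is prepared in $|0\rangle$ and another third in $|+\rangle$. The data qubit sits at a random position in the remaining third.

For a set $A$ of cells, we estimate $E$ by the records that agree best with the spectators in $A$. Compressibility ensures that a fairly short table already contains a close match. Because the table is short and the spectators are random, a record that fits the spectators also fits the other qubits of $A$ (Lemma~\ref{lem:lookup}).

\section{From Estimates to Fault Tolerance}

No single choice of $A$ is adequate. If each cell is decoded separately, a few global terms that act together can mislead all cells at once. If the device is decoded as a whole, only the average error is controlled, and the table is exponentially long.

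We use the fact that a concatenated circuit fails only when all locations of some \emph{witness} are faulty. There are polynomially many witnesses, each of logarithmic size. We compute an estimate on every time slice of every witness, and choose one correction that minimizes a convex penalty for disagreeing with these estimates. The true error is a feasible choice with a small expected penalty, so the minimizer also has a small penalty. The correction does not depend on the positions of the data qubits, and so its mistakes are unlikely to fall on all locations of a witness (Appendix~\ref{app:main}).

\section{Conclusion and Outlook}

Frequent errors on the whole device do not by themselves prevent scalable quantum computation. If they come from a sparse generator, the device can learn enough about them to remove them. Several questions remain.

\noindent\textbf{Jumps during gates.}
Result~\ref{res:main} places the many-body noise between control steps, and Result~\ref{res:bath} requires bounded couplings. Neither covers a Markovian jump of high weight in the middle of a slow entangling gate.

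\noindent\textbf{Practical constants.}
Our thresholds are very small and our decoder is a large convex program. We have not tried to optimize either. The calibration also requires stationary noise.

\noindent\textbf{Estimation on the same hardware.}
We remove noiseless ancillas and fast control from the task of protecting information. We do not show that Heisenberg-limited estimation~\cite{Romanov} survives their removal.

\clearpage
\onecolumngrid
\appendix

\section{Related Work}\label{app:related}

\noindent\textbf{Thresholds for correlated noise.}
Non-Markovian noise with local couplings is treated in Refs.~\cite{TB,AGP}. Aharonov, Kitaev and Preskill~\cite{AKP} allow two-body couplings of any range with bounded strength per qubit. Preskill~\cite{Preskill} allows $k$-body couplings whose strength per qubit decays essentially as $\alpha^k$ for a small constant $\alpha$. Result~\ref{res:bath} needs no decay in $k$. In exchange, its overhead is polynomial and its many-body couplings may not depend on the placement of the data. Breuckmann, Golowich and Vazirani~\cite{BGV} tolerate worst-case faults on $N^{1-o(1)}$ qudits per step. Their result and ours are incomparable. By no-cloning, a guarantee that depends only on the number of faults cannot reach $N/2$, whereas our errors may have weight $N$ but are not adversarial. The damage that large correlated events do to ordinary error correction is studied in Refs.~\cite{Clader,Xiao,Aitchison}.

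\noindent\textbf{Noise-adapted protection and learning.}
Noiseless subsystems protect against collective errors with a known symmetry~\cite{KLV}, and decoders can exploit known correlations~\cite{ChubbFlammia}. Classical codes for additive and computationally simple channels are constructed in Ref.~\cite{GS}. Ansatz-free Lindbladian learners use time steps that shrink with the global strength of the generator~\cite{Ivashkov,Romanov,ChenYu}, while constant time resolution is available for generators of bounded locality~\cite{LTW}. Our starting point is Ref.~\cite{Romanov}. We take from it the observation that the cost of identifying an error depends on the number of terms and not on their weight, and the distinction between correcting jumps and suppressing Hamiltonian terms by the Zeno effect~\cite{Zeno}.

\noindent\textbf{Borrowed techniques.}
We use Pauli twirling as in randomized compiling~\cite{WE}. Spectator qubits have been used to track drifts and correlated phase errors~\cite{Majumder,Singh}, and randomly placed test qubits are standard in cryptography~\cite{SP,BGS}. Lemma~\ref{lem:compress} is an estimate of Combes--Thomas type~\cite{CT}. Lemma~\ref{lem:lookup} uses the Occam argument of learning theory~\cite{Occam}, and the decoder is a pessimistic estimator in the sense of Ref.~\cite{Raghavan}. The percolation argument in Theorem~\ref{thm:range} follows the approach of Ref.~\cite{Aharonov}.

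\section{Preliminaries}

\noindent\textbf{Paulis and cells.}
We identify a Pauli string, up to phase, with its label $E=(E^X,E^Z)\in\{0,1\}^{2N}$, so that products become sums modulo two. The qubits are divided into cells of $B$ consecutive qubits. For a set $A$ of cells, $|E|_A$ is the number of qubits of $A$ on which $E$ acts. For $f,f'\in[0,1]^{2N}$, let $d_A(f,f')\in[0,1]$ be the average of $|f_j-f'_j|$ over the $2B|A|$ coordinates that belong to $A$.

\noindent\textbf{Control faults.}
Each operation is followed by a Pauli error on its qubits, or preceded by one in the case of a measurement. These errors are independent, and each is nontrivial with probability at most $p$. Their distribution may depend on the operation and its qubits, but it is the same for the four gates $I,X,Y,Z$ on a given qubit. We write $\bar p=18p$.

\noindent\textbf{Twirling.}
To twirl a period, we apply the same fresh, uniformly random $N$-qubit Pauli before and after it. Pauli faults commute with these gates as channels and are independent of them. The period therefore acts as a Pauli error $E$ drawn from
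\begin{equation}\label{eq:mu}
\mu(E)=\langle\Phi_E|(e^{\Lb}\otimes\id)(|\Phi_0\rangle\langle\Phi_0|)|\Phi_E\rangle ,
\end{equation}
independently of everything else. Here $|\Phi_0\rangle$ is maximally entangled and $|\Phi_E\rangle=(E\otimes I)|\Phi_0\rangle$. A qubit $j$ that is prepared in $|0\rangle$ before the period and measured in the same basis afterwards reports $E^X_j$. With $|+\rangle$ it reports $E^Z_j$. Control faults flip these reports independently, each with probability at most $\bar p$.

\noindent\textbf{The base circuit.}
A \emph{location} is a gate, a reset or an idle step in one layer. A faulty location performs an arbitrary operation on its qubits. We take ideal circuits over the universal gate set of Ref.~\cite{ABO}, and import the following result.

\begin{fact}[Sparse fault paths~{\cite[Secs.~7 and 11]{ABO}}]\label{fact:ABO}
There is a constant $C_0\ge1$ with the following property. Given a nearest-neighbor circuit on a line with $S$ locations and $\varepsilon\in(0,1/2)$, one can efficiently construct a \emph{base circuit} of resets and nearest-neighbor unitaries, with $n$ qubits and $T$ layers, and a family $\Wit$ of sets of its locations, called witnesses, such that:
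\begin{enumerate}
\item The width and depth exceed those of the ideal circuit by factors polylogarithmic in $S/\varepsilon$.
\item Every witness has $k$ locations, where $\log_2(2S/\varepsilon)\le k=O(\log(S/\varepsilon))$, and $|\Wit|\le SC_0^k$.
\item If no witness consists entirely of faulty locations, then the final state encodes the ideal state up to correctable errors. In particular, the decoded measurement outcome has the ideal distribution.
\end{enumerate}
\end{fact}

To obtain this form, recall that a level-$r$ rectangle of Ref.~\cite{ABO} consists of at most $\Lambda$ rectangles of level $r-1$. Its faults fail to be sparse when they fail to be sparse in $q$ of these, for a constant $q\ge2$. Choosing $q$ such subrectangles recursively gives $k=q^r$ faulty locations, and there are at most $\Lambda^{q+\dots+q^r}\le\Lambda^{2k}$ choices per top-level rectangle. We take the least $r$ with $q^r\ge\log_2(2S/\varepsilon)$. Three-qubit gates are expanded exactly into two-qubit gates, which changes only $C_0$.

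\noindent\textbf{Constants.}
Throughout Appendices~\ref{app:compress}--\ref{app:main} we fix
\begin{equation}\label{eq:constants}
\theta=\frac1{8C_0},\qquad
\nu=3\Bigl\lceil\frac{1000}{\theta}\Bigr\rceil,\qquad
\beta=\frac1{12}\Bigl(\frac{\theta}{25}\Bigr)^4,\qquad
g_0=\frac{\beta}{4e\nu},\qquad
p_0=\frac1{18e^2\nu}.
\end{equation}
These are universal. The degree bound $\Delta\ge2$ enters only through
\begin{equation}\label{eq:wB}
w=\bigl\lceil4\ln(e\nu\Delta/\beta)\bigr\rceil,\qquad B=\nu w .
\end{equation}

\section{Compressibility of Twirled Lindbladian Noise}\label{app:compress}

\begin{definition}[Compressible noise]
The distribution $\mu$ is \emph{compressible} on a set $A$ of $s$ cells if there is a list $\mathcal C$ of at most $e^{ws/4}$ Paulis such that, with probability at least $1-\beta^s$ over $E\sim\mu$, some $C\in\mathcal C$ satisfies $|E+C|_A\le ws$.
\end{definition}

\begin{lemma}[Sparse generators are compressible]\label{lem:compress}
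Let $\Lb$ have degree at most $\Delta$ and local strength at most $g_0$. Then $\mu$ is compressible on every set $A$ of $s$ cells, and the failure probability is at most $(\beta/2)^s$.
\end{lemma}

\begin{proof}
Call a term $P$ \emph{heavy} if $|P|_A>w$. There are at most $\Delta Bs/w=\nu\Delta s$ heavy terms. Define
\begin{equation*}
\kappa(E)=\min\Bigl\{j+\frac{|E+P_1+\dots+P_j|_A}{w}\;:\;j\ge0,\ P_1,\dots,P_j\text{ heavy}\Bigr\}.
\end{equation*}
This function is subadditive, so $|\kappa(E+P)-\kappa(E)|\le\kappa(P)$. Every term $P$, heavy or not, satisfies
\begin{equation}\label{eq:kappa}
\kappa(P)\le\min\{1,|P|_A/w\}.
\end{equation}
Let $\mathcal C$ consist of all sums of at most $s$ heavy terms. Then $|\mathcal C|\le\sum_{j\le s}\binom{\nu\Delta s}{j}\le(e\nu\Delta)^s\le e^{ws/4}$. If $\kappa(E)<s$, then $E$ is within $ws$ qubits of $\mathcal C$ on $A$. It remains to bound $\Pr[\kappa(E)\ge s]$.

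Put $z=1/(2\nu g_0)>1$ and $G=\sum_Ez^{\kappa(E)/2}|\Phi_E\rangle\langle\Phi_E|$. Let Paulis act on the first register. Since $P$ sends $|\Phi_E\rangle$ to $|\Phi_{E+P}\rangle$ up to a phase, $G^{\pm1}PG^{\mp1}$ equals $P$ times a diagonal operator with entries between $z^{-\kappa(P)/2}$ and $z^{\kappa(P)/2}$. The adjoint generator satisfies
\begin{align*}
G^{-1}\Lb^\dagger(G^2)G^{-1}={}&i\sum_Ph_P\bigl(G^{-1}PG-GPG^{-1}\bigr)\\
&+\sum_{P,Q}a_{PQ}\Bigl[(G^{-1}QG)(GPG^{-1})-\tfrac12G^{-1}QPG-\tfrac12GQPG^{-1}\Bigr].
\end{align*}
In the first sum, each of the two products is within $z^{\kappa(P)/2}-1$ of $P$ in operator norm. In the second, each of the three is within $z^{(\kappa(P)+\kappa(Q))/2}-1$ of $QP$, and the copies of $QP$ cancel. If $a_{PQ}\ne0$, then $P$ and $Q$ are terms because $a\succeq0$, so Eq.~\eqref{eq:kappa} applies to both. By convexity, $z^{x/2}-1\le xz/2$ for $x\in[0,2]$. Hence
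\begin{align*}
\bigl\|G^{-1}\Lb^\dagger(G^2)G^{-1}\bigr\|
&\le z\sum_P|h_P|\kappa(P)+z\sum_{P,Q}|a_{PQ}|\bigl(\kappa(P)+\kappa(Q)\bigr)\\
&\le\frac{2z}{w}\sum_P|P|_A\Bigl(|h_P|+\sum_Q|a_{PQ}|\Bigr)\le\frac{2z}{w}\,g_0Bs=s .
\end{align*}
For $\rho_t=(e^{t\Lb}\otimes\id)(|\Phi_0\rangle\langle\Phi_0|)$, this gives $\frac{d}{dt}\tr(G^2\rho_t)\le s\tr(G^2\rho_t)$. Since $\tr(G^2\rho_0)=1$, we obtain $\Ex\,z^{\kappa(E)}=\tr(G^2\rho_1)\le e^s$. Markov's inequality yields $\Pr[\kappa(E)\ge s]\le(e/z)^s=(\beta/2)^s$.
\end{proof}

The proof counts only heavy terms. Terms of weight at most $w$ may therefore be omitted from the degree.

\section{Calibration and Table Lookup}\label{app:lookup}

An \emph{$X$-record} is the string of outcomes obtained by preparing all qubits in $|0\rangle$, running one twirled period, and measuring in the same basis. A \emph{$Z$-record} is defined in the same way with $|+\rangle$. Let $K_s=\lceil e^{ws/2}\rceil$. For each period of the computation we collect, in advance, its own table of $K_{2k}$ records of each kind.

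Divide each cell into $B/3$ triples. An assignment of \emph{roles} makes one qubit of each triple an $X$-spectator, prepared and measured in the basis of $|0\rangle$. It makes another a $Z$-spectator, prepared and measured in the basis of $|+\rangle$, and leaves the third \emph{free}. The roles are uniformly random and independent across triples.

Let $A$ be a set of $s\le2k$ cells. Among the first $K_s$ $X$-records, let $\widehat E_A^X$ be the first one with the fewest disagreements with the reports of the $X$-spectators in $A$. Define $\widehat E_A^Z$ likewise, and put $\widehat E_A=(\widehat E_A^X,\widehat E_A^Z)$.

\begin{lemma}[Accuracy of table lookup]\label{lem:lookup}
Suppose that $\mu$ is compressible on $A$ and $p\le p_0$. Then, over the table, the roles, the faults and the error $E$ of the period,
\begin{equation*}
\Pr\bigl[d_A(E,\widehat E_A)>30/\nu\bigr]\le12\beta^s .
\end{equation*}
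\end{lemma}

\begin{proof}
We treat the $X$ part. Put $r=ws$ and $K=K_s$, and measure all distances on $A$. The \emph{center} of an error is the first member of $\mathcal C$ within $r$ qubits of it, if there is one. We exclude four events.

(a) $E$ has no center. This has probability at most $\beta^s$.

(b) $E$ has a center, but none of the errors behind the $K$ records has the same center. These errors are independent samples from $\mu$. If the center $C$ has probability $p_C$, the event has probability $\sum_Cp_C(1-p_C)^K\le|\mathcal C|/K\le e^{-r/4}$.

(c) Control faults flip more than $r$ bits on $A$, either among the spectator reports or in the first record whose error has the same center as $E$. The faults are independent of the errors, so each case has probability at most $\binom{Bs}{r}\bar p^{\,r}\le(e\nu\bar p)^r\le e^{-r}$.

(d) Some record differs from $E^X$ in at least $30r$ positions, but in at most $5r$ positions that hold $X$-spectators. Fix $E$ and the records. For a record at distance at least $30r$, the second count is a sum of independent Bernoulli variables, one for each triple, with mean at least $10r$. By the Chernoff bound, it is at most $5r$ with probability at most $e^{-10r/8}$. A union bound over the records gives $Ke^{-r}\le2e^{-r/2}$.

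Outside these events, the record singled out in (c) is within $3r$ of $E^X$, so it disagrees with at most $4r$ reports. The selected record does at least as well. It therefore differs from $E^X$ on at most $5r$ spectators, and by (d) on fewer than $30r$ positions in total. The four events have probability at most $\beta^s+5e^{-r/4}\le6\beta^s$, because $w\ge4\ln(1/\beta)$. The same argument applies to the $Z$ part, and $60r/(2Bs)=30/\nu$.
\end{proof}

\section{Fault-Tolerant Computation}\label{app:main}

We first state the protocol and its guarantees. We then bound the decoder's penalty and deduce the theorem.

\subsection{Protocol and guarantees}

Each qubit of the base circuit is assigned one cell, so $N=nB$. Layer $t$ is executed in \emph{round} $t$, which has two periods $(t,\sigma)$, $\sigma\in\{1,2\}$, with errors $E_{t,\sigma}$.

For a witness $W$, let $W_t$ be its set of locations in layer $t$. Put $m=|W_t|$, and let $A$ be the set of cells on which these locations act, so that $m\le|A|\le2m\le2k$. Using the estimate $\widehat E_A$ of period $(t,\sigma)$, define for $f\in[0,1]^{2N}$
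\begin{equation}\label{eq:psi}
\psi_{W,t,\sigma}(f)=\Bigl(1+\frac{24}{\theta}\,d_A(f,\widehat E_A)\Bigr)^{4m},
\end{equation}
with $\psi_{W,t,\sigma}=1$ if $m=0$. Given the earlier predictions $f_{t',\sigma}$, the \emph{penalty} is the convex function
\begin{equation}\label{eq:Psi}
\Psi_{t,\sigma}(f)=\sum_{W\in\Wit}4^{|W_{t+1}|+\dots+|W_T|}\;\psi_{W,t,\sigma}(f)\prod_{t'<t}\psi_{W,t',\sigma}(f_{t',\sigma}).
\end{equation}

\begin{protocol}[Computation with spectator correction]\label{prot:main}
Collect the tables of Appendix~\ref{app:lookup}. Then, for $t=1,\dots,T$:
\begin{enumerate}
\item Draw fresh roles. In each cell, independently choose a uniformly random free qubit and swap the data qubit into it.
\item Run a corrected period $(t,1)$.
\item Apply layer $t$ of the base circuit to the data qubits.
\item Run a corrected period $(t,2)$ with the same roles and positions.
\end{enumerate}
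Finally, measure the data qubits and decode. A \emph{corrected period} $(t,\sigma)$ consists of the following steps.
\begin{enumerate}
\item[(i)] Prepare the spectators, run one twirled period, and measure the spectators.
\item[(ii)] Find $f_{t,\sigma}\in[0,1]^{2N}$ with $\Psi_{t,\sigma}(f_{t,\sigma})\le(1+1/T)\min_f\Psi_{t,\sigma}(f)$, by a deterministic algorithm.
\item[(iii)] Round $f_{t,\sigma}$ to a Pauli label, and apply to each data qubit the Pauli at its position.
\end{enumerate}
\end{protocol}

Between consecutive periods there is only one layer of two-qubit gates, namely the swaps or the base layer.

\begin{theorem}[Threshold for nonlocal Lindbladians]\label{thm:main}
Let $\Lb$ act on $N=nB$ qubits with degree at most $\Delta$ and local strength at most $g_0$, and let $p\le p_0$. Then Protocol~\ref{prot:main} has the following guarantees.
\begin{enumerate}
\item \emph{(Accuracy)} Except with probability $\varepsilon$, the faults in the base circuit contain no witness. The output is thus within total variation distance $\varepsilon$ of the ideal one.
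\item \emph{(Qubits and range)} It uses $B=O(\log\Delta)$ qubits per base qubit, and gates of range less than $2B$.
\item \emph{(Evolution time)} The computation takes $2T$ periods, each of unit length.
\item \emph{(Number of experiments)} Calibration takes $4T\lceil e^{wk}\rceil=(S/\varepsilon)^{O(\log\Delta)}$ experiments of one period each.
\item \emph{(Classical overhead)} The classical running time is $(S/\varepsilon)^{O(\log\Delta)}$.
\end{enumerate}
The same holds for any noise channel whose twirl is compressible on all sets of at most $2k$ cells.
\end{theorem}

\subsection{The expected penalty}

\begin{lemma}[Penalty bounds]\label{lem:penalty}
Suppose that $\mu$ is compressible on all sets of at most $2k$ cells and $p\le p_0$. For each $\sigma$,
\begin{equation*}
\Ex\sum_{W}\prod_t\psi_{W,t,\sigma}(E_{t,\sigma})\le4^k|\Wit|,
\qquad
\Ex\sum_{W}\prod_t\psi_{W,t,\sigma}(f_{t,\sigma})\le3\cdot4^k|\Wit| .
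\end{equation*}
\end{lemma}

\begin{proof}
Let $m=|W_t|\ge1$. If $d_A(E_{t,\sigma},\widehat E_A)\le30/\nu$, the base of the power in Eq.~\eqref{eq:psi} is at most $5/4$. Otherwise it is at most $25/\theta$, and by Lemma~\ref{lem:lookup} this case has probability at most $12\beta^m$. Hence
\begin{equation}\label{eq:onestep}
\Ex\,\psi_{W,t,\sigma}(E_{t,\sigma})\le(5/4)^{4m}+12\beta^m(25/\theta)^{4m}\le(5/4)^{4m}+1\le4^m .
\end{equation}
The variable $\psi_{W,t,\sigma}(E_{t,\sigma})$ depends only on the roles of round $t$ and on the error, table and spectator faults of period $(t,\sigma)$. It is independent of all other rounds, which proves the first bound.

For the second, put $Y_0=4^k|\Wit|$ and $Y_t=\Psi_{t,\sigma}(f_{t,\sigma})$. The true error lies in $[0,1]^{2N}$, so $Y_t\le(1+1/T)\Psi_{t,\sigma}(E_{t,\sigma})$. Conditioning on the earlier rounds and applying Eq.~\eqref{eq:onestep} to each summand of Eq.~\eqref{eq:Psi} gives $\Ex Y_t\le(1+1/T)\,\Ex Y_{t-1}$. Thus $\Ex Y_T\le eY_0$, and $Y_T$ is the sum in the second bound.
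\end{proof}

\subsection{Proof of the threshold theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:compress}, the hypothesis of Lemma~\ref{lem:penalty} holds. We use nothing else about the noise.

Let $\ell$ be a location in layer $t$. Let $M_\ell$ count the pairs of a data qubit of $\ell$ and a period $(t,\sigma)$ for which the rounded prediction differs from $E_{t,\sigma}$ on that qubit. We charge to $\ell$ the control faults on its data qubits in round $t$. For each qubit these arise from one swap, four twirling gates, two corrections, one base operation and possibly the final measurement, so at most 18 operations are charged. If $M_\ell=0$ and none of them is faulty, then $\ell$ is executed ideally. Otherwise we declare $\ell$ faulty. The data qubits thus undergo the base circuit with Pauli errors at the faulty locations.

Let $\mathcal F$ denote the collection of all tables, roles, errors $E_{t,\sigma}$ and faults on spectator operations. It determines every prediction. Given $\mathcal F$, the positions of the data qubits are still independent across cells and rounds, and uniform among the $B/3$ free qubits of a cell. Given the positions as well, the charged control faults are independent, and occur with probability at most $\bar p\le\theta$ at each location. For any set $W$ of locations, it follows that
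\begin{equation}\label{eq:product}
\Pr[W\text{ all faulty}\mid\mathcal F]\le\Ex\Bigl[\prod_{\ell\in W}(\theta+M_\ell)\Bigm|\mathcal F\Bigr]=\prod_{\ell\in W}\bigl(\theta+\Ex[M_\ell\mid\mathcal F]\bigr).
\end{equation}

A qubit that is mispredicted contributes at least $1/2$ to the $\ell_1$ distance between $f_{t,\sigma}$ and $E_{t,\sigma}$. A cell $c$ therefore contains at most $4B\,d_{\{c\}}(f_{t,\sigma},E_{t,\sigma})$ such qubits, and its data qubit is one of them with probability at most $12\,d_{\{c\}}(f_{t,\sigma},E_{t,\sigma})$. Now take a witness $W$ and a layer with $m=|W_t|\ge1$, and let $A$ be as in Eq.~\eqref{eq:psi}. Summing over the at most $2m$ cells of $A$,
\begin{equation*}
\frac1m\sum_{\ell\in W_t}\Ex[M_\ell\mid\mathcal F]\le24\sum_{\sigma}d_A(f_{t,\sigma},E_{t,\sigma}).
\end{equation*}
Apply the inequality of arithmetic and geometric means, then the triangle inequality through the estimate $\widehat E_A$ of each period, and then $1+\sum_ix_i\le\prod_i(1+x_i)$. This gives
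\begin{equation*}
\prod_{\ell\in W_t}\bigl(\theta+\Ex[M_\ell\mid\mathcal F]\bigr)
\le\Bigl(\theta+24\sum_\sigma d_A(f_{t,\sigma},E_{t,\sigma})\Bigr)^m
\le\theta^m\prod_\sigma\bigl[\psi_{W,t,\sigma}(f_{t,\sigma})\,\psi_{W,t,\sigma}(E_{t,\sigma})\bigr]^{1/4}.
\end{equation*}
Multiply over $t$, and bound the geometric mean of the four resulting products by their arithmetic mean:
\begin{equation}\label{eq:witness}
\Pr[W\text{ all faulty}\mid\mathcal F]\le\frac{\theta^{|W|}}4\sum_\sigma\Bigl[\prod_t\psi_{W,t,\sigma}(f_{t,\sigma})+\prod_t\psi_{W,t,\sigma}(E_{t,\sigma})\Bigr].
\end{equation}
By Lemma~\ref{lem:penalty}, the probability that some witness is entirely faulty is at most
\begin{equation*}
2(4\theta)^k|\Wit|\le2S(4\theta C_0)^k=2S\,2^{-k}\le\varepsilon .
\end{equation*}
Fact~\ref{fact:ABO} now gives item 1. Items 2--4 follow from the protocol, since $w=O(\log\Delta)$ and $k=O(\log(S/\varepsilon))$.

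For item 5, each period requires one table search for each witness. The function $\Psi_{t,\sigma}$ is an explicit convex function on $[0,1]^{2N}$. It is at least $1$, and its values and subgradients are bounded by $\poly(S/\varepsilon)$. Projected subgradient descent therefore reaches additive error $1/T$, and hence relative error $1/T$, in time $\poly(N,S/\varepsilon)$.
\end{proof}

\begin{remark}[Reduction to local stochastic noise]
Suppose that the noise is known and classical time is unlimited. Take $f_{t,\sigma}$ to be the conditional mean of $E_{t,\sigma}$ given the roles and reports. Tables are then needed only in the analysis, and may have any length. Jensen's inequality and Eq.~\eqref{eq:onestep} give $\Ex\,\psi_{W,t,\sigma}(f_{t,\sigma})\le4^{|W_t|}$ for \emph{every} set $W$ of locations. By Eq.~\eqref{eq:witness}, all of $W$ is faulty with probability at most $(4\theta)^{|W|}$. Since $\theta$ may be any small constant, the protocol converts the nonlocal noise into local stochastic noise of any desired rate.
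\end{remark}

\subsection{Removing sparsity from the Hamiltonian}

\begin{corollary}[Arbitrary Hamiltonian part]\label{cor:unital}
Let $\Lb$ have local strength at most $g_0$ and satisfy $\Lb(I)=0$. Suppose that each qubit is touched by at most $\Delta_D$ Paulis with $a_{PP}\ne0$, and place no bound on the number of Hamiltonian terms. Then the guarantees of Theorem~\ref{thm:main} hold with a parameter $\Delta=\poly(\Delta_D+2,S/\varepsilon)$.
\end{corollary}

\begin{proof}
Let $V$ be the sum of the Hamiltonian terms with $|h_P|<\eta$, and let $\Lb'$ be $\Lb$ with $V$ removed. Then $\Lb'$ has degree at most $\Delta=\Delta_D+\lceil1/\eta\rceil$. Let $\rho_t,\rho_t'$ be the Choi states of $e^{t\Lb},e^{t\Lb'}$. Since $\Lb'(I)=0$, the first register of $\rho_t'$ is maximally mixed. Duhamel's formula and the Cauchy--Schwarz inequality give
\begin{equation*}
\tfrac12\|\rho_1-\rho_1'\|_1\le\tfrac12\int_0^1\|[V,\rho_t']\|_1\,dt\le\bigl(2^{-N}\tr V^2\bigr)^{1/2}\le\sqrt{\eta g_0N}.
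\end{equation*}
This also bounds the total variation distance between the two twirled distributions. Since $N=O(n\log\Delta)$, an inverse polynomial $\eta$ makes it at most $\beta^{2k}/2$. The list that Lemma~\ref{lem:compress} provides for $\Lb'$ then fails for $\Lb$ with probability at most $(\beta/2)^s+\beta^{2k}/2\le\beta^s$ when $s\le2k$.
\end{proof}

\section{Optimality of the Gate Range and Running Time}\label{app:lower}

A \emph{memory} consists of an encoder, $T$ cycles and a decoder. Here the encoder and decoder are arbitrary and noiseless, the control steps have no faults, and $\Lb$ is known. Classical information may be passed freely. The \emph{fidelity} is the probability that a Bell pair, one half of which is stored, passes a Bell test afterwards. It is at most $1/2$ if the cycles form an entanglement-breaking channel.

\subsection{Gate range}

\begin{theorem}[Range lower bound]\label{thm:range}
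For every $g>0$ there are $c,C>0$ such that the following holds. If $1\le R\le c\log\Delta$, some Lindbladian on a line of $N$ qubits, with degree at most $\Delta$ and local strength at most $g$, limits every memory with gates of range $R$ and $T\ge C\log(2N)$ to fidelity $0.6$.
\end{theorem}

\begin{proof}
We fix integers $h,q$ below, depending only on $g$. Divide the line into \emph{blocks} of $R$ sites, and group these into \emph{segments} of $q$ blocks. A \emph{long interval} is a union of three consecutive segments. At the ends of the line we pad with fictitious sites. Let $\mathcal D_I$ replace the qubits in $I$ by the maximally mixed state, and set
\begin{equation*}
\Lb=\frac g4\sum_I(\mathcal D_I-\id),
\end{equation*}
where $I$ runs over all blocks and long intervals. Each qubit lies in four of them. So the local strength is at most $g$, and the degree is at most $4^{3qR+1}$, which is at most $\Delta$ for suitable $c$. The maps $\mathcal D_I$ are commuting idempotents. In each period, therefore, every $I$ is erased independently with probability $u=1-e^{-g/4}$.

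Form a graph with a vertex $(i,t)$ for qubit $i$ in control step $t$. Join $(i,t)$ to $(i,t+1)$ unless $i$ is erased in period $t$, and join $(i,t)$ to $(i',t)$ if they share a gate. Fix the erasures, and fix a Kraus operator for every operation, including the erasures and measurements. This fixes all adaptive choices, and an erasure contributes rank-one operators. If no path joins step $1$ to step $T$, the resulting Kraus operator of the whole evolution has rank one. If this holds for every choice of gates, the evolution is entanglement breaking.

Divide time into epochs of $h$ cycles. A \emph{box} is one segment during one epoch. Call it \emph{sealed} if two conditions hold. First, the long interval centered on it is erased at some time in the previous epoch and at some time in the next. Second, each neighboring segment contains a block that is erased in every period of these three epochs. Between the two erasure times, the vertices of such a block have at most one edge each, so a simple path cannot pass through them. No gate is long enough to jump over the block. A sealed box is thus enclosed on four sides, and no simple path from step $1$ to step $T$ meets it, whatever the gates are.

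A box is unsealed with probability at most $2(1-u)^h+2(1-u^{3h})^q$. Choose $h$, and then $q$, to make this at most $8^{-9}$. Boxes whose coordinates agree modulo three are independent. If $T>(L+2)h$, a path from step $1$ to step $T$ gives a self-avoiding sequence of $L$ adjacent unsealed boxes that starts in the second epoch. There are at most $N4^L$ such sequences, and each contains at least $L/9$ independent boxes. So a path is possible with probability at most $N4^L8^{-L}$, which is at most $0.1$ for $L=\lceil\log_2(10N)\rceil$.
\end{proof}

\subsection{Running time}

In the $k$-sparse noisy parity problem, one receives a uniformly random binary matrix $\mathsf A$ with $\Delta$ columns, and a vector $y$. One must decide whether $y$ is uniform or $y=\mathsf Ax+\xi$, where $x$ is uniform of weight $k$ and $\xi$ has independent bits of a fixed mean $\lambda\in(0,1/2)$. For $k\le\log\Delta$, the best algorithms known to us take time $\Delta^{\Omega(k)}$~\cite{Valiant}. The hardness of this problem is an assumption, but the following reduction is unconditional.

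\begin{theorem}[Reduction from sparse noisy parity]\label{thm:time}
Let $0<g\le1$, $1\le k\le\Delta$ and $T\ge10(4k/g)^k$. Suppose that a memory with $N$ qubits and $T$ cycles has fidelity at least $0.9$ under every Lindbladian of degree at most $\Delta+2$ and local strength at most $g$. Let $\tau$ bound its total classical and quantum running time, including encoding and decoding. Then the $k$-sparse noisy parity problem with $2N$ rows and $\lambda=(1-e^{-g/2})/2$ can be solved with advantage $1/3$ in quantum time $\poly(\tau,\Delta)$.
\end{theorem}

\begin{proof}
Read the columns of $\mathsf A$ as Paulis $P_1,\dots,P_\Delta$, and let
\begin{equation*}
\Lb(\rho)=\frac{g}{2\Delta}\sum_j(P_j\rho P_j-\rho)+\frac g4\sum_i(X_i\rho X_i+Z_i\rho Z_i-2\rho).
\end{equation*}
This generator obeys the stated bounds. Each period applies the error $\mathsf Ax+\xi$, where $\xi$ is as above and the bits of $x$ are independent with mean $(1-e^{-g/\Delta})/2\in[g/(4\Delta),g/(2\Delta)]$. Hence $x$ has weight $k$ with probability at least $\frac12(g/4k)^k$, and some period has this weight except with probability $e^{-5}<0.01$.

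Simulate the memory on half of a Bell pair, but apply $y$ as the error of the first such period. Accept if the Bell test passes. If $y=\mathsf Ax+\xi$, the simulation is faithful and accepts with probability at least $0.9$. If $y$ is uniform, that period depolarizes every qubit, and the acceptance probability is at most $0.51$.
\end{proof}

For $T=\Delta$ we may take $k=\Theta(\log\Delta/\log\log\Delta)$. This proves Result~\ref{res:lower}(ii).

\section{Bounded Couplings in Continuous Time}\label{app:bath}

Let $V(t)=\sum_PP\otimes O_P(t)$ couple $N$ qubits to a finite-dimensional bath. Assume that $O_P(t)$ is Hermitian and piecewise continuous, and that $\sum_{P\ni i}\|O_P(t)\|\le g\le1$ for all $i,t$. Choose a uniformly random set $D$ of $n$ data qubits, independently of $V$. On $D$ and the bath we allow any time-dependent Hamiltonian and any instantaneous channels, which may depend on $D$. These describe the gates, their own local errors, and the dynamics of the bath. Every qubit $j\notin D$ is a spectator, and is depolarized by the generator $\mathcal D_{\{j\}}-\id$.

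Let $\mathcal U$ be the evolution of all qubits and the bath over a time $T\ge1$. Let $\mathcal U'$ be the same evolution after deleting every term of $V$ that acts on two or more data qubits.

\begin{theorem}[Removal of many-body couplings]\label{thm:bath}
If $N\ge n^2$, then $\Ex_D\|\mathcal U-\mathcal U'\|_\diamond\le12\,gTn^2N^{-1/7}$.
\end{theorem}

\begin{proof}
Put $v=N^{6/7}\ge n$ and $\delta=v^{-1/3}$. By Duhamel's formula,
\begin{equation*}
\mathcal U-\mathcal U'=\sum_{P\text{ deleted}}\int_0^T\mathcal I_P(t)\,dt,
\qquad
\mathcal I_P(t)=\mathcal U(T,t)\circ\bigl(-i[P\otimes O_P(t),\,\cdot\,]\bigr)\circ\mathcal U'(t,0).
\end{equation*}
We always have $\|\mathcal I_P(t)\|_\diamond\le2\|O_P(t)\|$. Writing $|P|$ for the weight, we also have $\sum_P|P|\,\|O_P(t)\|\le gN$.

A term with $|P|\le2v$ is deleted with probability at most $n^2|P|^2/(2N^2)\le n^2v|P|/N^2$. These terms contribute at most $2gTn^2v/N=2gTn^2N^{-1/7}$ in expectation.

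Now let $|P|>2v$, so that $P$ acts on at least $v$ spectators, and let $t\in[\delta,T-\delta]$. Represent the depolarization of each spectator $j$ by applications of $\mathcal D_{\{j\}}$ at the ticks of an independent Poisson clock of unit rate. A given spectator has a tick in both $(t-\delta,t)$ and $(t,t+\delta)$ with probability at least $\delta^2/4$. So some spectator $j$ in the support of $P$ does, except with probability $e^{-v\delta^2/4}\le4\delta$.

Condition on the clocks, and suppose that there is such a $j$. Between its last tick before $t$ and its first tick after $t$, delete from both evolutions all terms that act on $j$. This changes the conditional value of $\mathcal I_P(t)$ by at most $2\|O_P(t)\|\cdot2g\cdot2\delta$. The modified map is zero. Indeed, just before the commutator, qubit $j$ is in the tensor factor $I/2$. The commutator replaces this factor by $P_j/2$, where $P_j\ne I$ is the action of $P$ on $j$, and the next tick annihilates it. Averaging over the clocks gives
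\begin{equation*}
\|\mathcal I_P(t)\|_\diamond\le2\|O_P(t)\|(4\delta+4g\delta)\le16\delta\|O_P(t)\| .
\end{equation*}
The terms with $|P|>2v$ have total strength at most $gN/(2v)$. Using the trivial bound within $\delta$ of the endpoints, they contribute at most $(16T+4)\,\delta gN/(2v)\le10gTN^{-1/7}$.
\end{proof}

We combine this with the threshold theorem for local non-Markovian noise.

\begin{fact}[\cite{TB,AGP}; see Eqs.~(2)--(3) of Ref.~\cite{AKP}]\label{fact:AGP}
Suppose that gates take unit time, fresh ancillas can be prepared, and the system--bath coupling is a sum of terms that each act on the bath and on the qubits of one location. If the coupling at each location has norm below a universal constant, then, for any bath Hamiltonian, a circuit of size $S$ can be simulated to error $\varepsilon$ with overhead polylogarithmic in $S/\varepsilon$.
\end{fact}

\begin{proof}[Proof of Result~\ref{res:bath}]
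Run the simulation of Fact~\ref{fact:AGP} on $D$ with error $\varepsilon/2$, using $n$ qubits and time $T$. In $\mathcal U'$, regard the spectators as part of the bath. Realize their depolarization by uniformly random Paulis at the clock ticks, and condition on these, so that the enlarged bath evolves unitarily. Every remaining term acts on at most one data qubit. The coupling at a location therefore has norm at most $2g$, and Fact~\ref{fact:AGP} applies to $\mathcal U'$ when $g$ is below a universal constant $g_1$. By Theorem~\ref{thm:bath}, taking $N=\lceil(24n^2T/\varepsilon)^7\rceil$ makes the output of $\mathcal U$ differ from that of $\mathcal U'$ by at most $\varepsilon/2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABO} D.~Aharonov and M.~Ben-Or, Fault-tolerant quantum computation with constant error rate, SIAM J. Comput. \textbf{38}, 1207 (2008); section numbers refer to arXiv:quant-ph/9906129.
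\bibitem{KLZ} E.~Knill, R.~Laflamme, and W.~H.~Zurek, Proc. R. Soc. Lond. A \textbf{454}, 365 (1998).
\bibitem{AGP} P.~Aliferis, D.~Gottesman, and J.~Preskill, Quantum Inf. Comput. \textbf{6}, 97 (2006).
\bibitem{Kalai} G.~Kalai, Quantum computers: noise propagation and adversarial noise models, arXiv:0904.3265.
\bibitem{AKP} D.~Aharonov, A.~Kitaev, and J.~Preskill, Phys. Rev. Lett. \textbf{96}, 050504 (2006).
\bibitem{Preskill} J.~Preskill, Sufficient condition on noise correlations for scalable quantum computing, Quantum Inf. Comput. \textbf{13}, 181 (2013).
\bibitem{BGV} N.~P.~Breuckmann, L.~Golowich, and U.~Vazirani, Fault-tolerant quantum computation with adversarial errors, arXiv:2608.16857.
\bibitem{Ivashkov} P.~Ivashkov, N.~Romanov, W.~Gong, A.~Gu, H.-Y.~Hu, and S.~F.~Yelin, Ansatz-free learning of Lindbladian dynamics in situ, arXiv:2603.05492.
\bibitem{Romanov} N.~Romanov, P.~Ivashkov, W.~Gong, I.~Kannan, A.~Gu, H.-Y.~Hu, and S.~F.~Yelin, Learning arbitrary Lindbladians with quantum error correction, arXiv:2606.18188.
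\bibitem{ChenYu} Z.~Chen and Z.~Yu, Learning arbitrary Lindbladians from time evolution, arXiv:2607.28610.
\bibitem{TB} B.~M.~Terhal and G.~Burkard, Phys. Rev. A \textbf{71}, 012336 (2005).
\bibitem{Clader} B.~D.~Clader \emph{et al.}, Impact of correlations and heavy-tails on quantum error correction, arXiv:2101.11631.
\bibitem{Xiao} X.~Xiao, D.~Hangleiter, D.~Bluvstein, M.~D.~Lukin, and M.~J.~Gullans, arXiv:2601.21472.
\bibitem{Aitchison} C.~T.~Aitchison, L.~H.~English, B.~B\'eri, D.~J.~Williamson, and C.~K.~McLauchlan, arXiv:2611.26506.
\bibitem{KLV} E.~Knill, R.~Laflamme, and L.~Viola, Phys. Rev. Lett. \textbf{84}, 2525 (2000).
\bibitem{ChubbFlammia} C.~T.~Chubb and S.~T.~Flammia, Ann. Inst. Henri Poincar\'e D \textbf{8}, 269 (2021).
\bibitem{GS} V.~Guruswami and A.~Smith, J. ACM \textbf{63}(4), 35 (2016).
\bibitem{LTW} L.~Lewis, E.~Tang, and J.~Wright, Learning the structure of open quantum systems, arXiv:2606.30358.
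\bibitem{Zeno} B.~Misra and E.~C.~G.~Sudarshan, J. Math. Phys. \textbf{18}, 756 (1977).
\bibitem{WE} J.~J.~Wallman and J.~Emerson, Phys. Rev. A \textbf{94}, 052325 (2016).
\bibitem{Majumder} S.~Majumder, L.~Andreta de Castro, and K.~R.~Brown, npj Quantum Inf. \textbf{6}, 19 (2020).
\bibitem{Singh} K.~Singh \emph{et al.}, Science \textbf{380}, 1265 (2023).
\bibitem{SP} P.~W.~Shor and J.~Preskill, Phys. Rev. Lett. \textbf{85}, 441 (2000).
\bibitem{BGS} A.~Broadbent, G.~Gutoski, and D.~Stebila, Quantum one-time programs, in \emph{CRYPTO 2013}.
\bibitem{CT} J.~M.~Combes and L.~Thomas, Commun. Math. Phys. \textbf{34}, 251 (1973).
\bibitem{Occam} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K.~Warmuth, Inf. Process. Lett. \textbf{24}, 377 (1987).
\bibitem{Raghavan} P.~Raghavan, J. Comput. Syst. Sci. \textbf{37}, 130 (1988).
\bibitem{Aharonov} D.~Aharonov, Phys. Rev. A \textbf{62}, 062311 (2000).
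\bibitem{Valiant} G.~Valiant, J. ACM \textbf{62}(2), 13 (2015).
\end{thebibliography}

\end{document}
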